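\documentclass[11pt]{article}
\usepackage[margin=1.1in, a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hs}{\hat{\sigma}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the global convergence of wide two-layer ReLU networks learning the norm of a projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient flow on the population squared loss for infinitely wide two-layer ReLU networks, when the target is the norm of the projection of the input onto a sub-space $H$. Hajjar and Chizat reduced this flow to a one-dimensional PDE and left its long-time behaviour open. We prove that the loss tends to zero at an explicit logarithmic rate. The result holds in all dimensions, from the standard initialization with output weights of both signs, and without assuming that the flow converges or stays bounded. We then prove the conjectured alignment of the neurons with $H$ in two cases. With any weight decay for which the zero network is not optimal, it occurs exponentially fast. It also occurs without weight decay if the output weights are positive, and the loss is then exactly of order $t^{-2}$ when $\dim H\geq 3$. The main tool is an inequality for the ReLU kernel which limits how strongly $H$ can repel neurons.
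\end{abstract}

\section{Introduction}

In the mean-field regime, training a two-layer network amounts to a gradient flow on a space of measures, along which features are learned. The general global convergence theorems for this flow are conditional: \emph{if} it converges, then its limit is optimal. The condition is hard to verify, because the objective has non-optimal stationary points and the weights are not known to stay bounded. Quantitative results typically require a start near the optimum, a special initialization, or a modified algorithm (see Section~\ref{sec:related}).

In this work, we remove the condition for the model problem of Hajjar and Chizat~\cite{HC}, in which the network has to discover a hidden sub-space $H$. Their Theorem~4.3 describes the dynamics by a PDE on the angle between the neurons and $H$, but does not say whether the target is learned. We show that it always is.

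\subsection{Problem setting}\label{sec:setting}

Let $H$ be a sub-space of $\R^d$ of dimension $d_H\geq1$ and codimension $d_\perp\geq1$, and write $x=x^H+x^\perp$ for the orthogonal decomposition. The inputs follow the uniform distribution $\rho$ on $\Sp$, the activation is $\sigma(z)=\max(0,z)$, and the target is $f^*(x)=\|x^H\|$.

\paragraph{Network and objective.}
A probability measure $\mu$ on $\R\times\R^d$ with finite second moment defines the predictor $f(\mu;x)=\int a\,\sigma(b^\top x)\,\dd\mu(a,b)$. For a weight decay parameter $\lambda\geq0$, we consider the Wasserstein gradient flow (GF) $(\mu_t)_{t\geq0}$ of
\[
F_\lambda(\mu)=F(\mu)+\frac\lambda2\int(a^2+\|b\|^2)\,\dd\mu,\qquad F(\mu)=\frac12\,\E_{x\sim\rho}\big[(f^*(x)-f(\mu;x))^2\big].
\]

\paragraph{Initialization.}
We assume that $\mu_0$ is supported on $\{|a|=\|b\|\}$, is invariant under orthogonal transformations of $b$, and gives positive mass to $\{a>0\}$. The setting of~\cite[Section~4]{HC} is $\lambda=0$, with $a$ uniform on $\{-1,+1\}$ and $b$ uniform on $\Sp$.

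\paragraph{Reduced dynamics.}
Let $\theta(b)\in I:=[0,\pi/2]$ be the angle between $b$ and $H$, and let $\gamma$ be its law under $\rho$, whose density is proportional to $\cos^{d_H-1}\theta\,\sin^{d_\perp-1}\theta$. For $\xi,\zeta$ independent and uniform on the unit spheres of $H$ and $H^\perp$, set
\[
u_\theta=\xi\cos\theta+\zeta\sin\theta,\qquad \Phi_\theta(x)=\E\,\sigma(u_\theta^\top x),\qquad K(\theta,\theta')=\langle\Phi_\theta,\Phi_{\theta'}\rangle_{L^2(\rho)}.
\]
Then $f^*=\alpha\Phi_0$ with $\alpha=2\sqrt\pi\,\Gamma(\frac{d_H+1}2)/\Gamma(\frac{d_H}2)$. Let $\tau_t^\pm$ be the image under $\theta(b)$ of the measure $|a|\,\|b\|\,\mathbf 1_{\{\pm a>0\}}\,\mu_t$, and let $\tau_t=\tau_t^+-\tau_t^-$. The reduction of~\cite[Theorem~4.3]{HC} states that $f(\mu_t;\cdot)=\int\Phi_\theta\,\dd\tau_t(\theta)$ and
\begin{equation}\label{eq:pde}
\partial_t\tau_t^\pm=-\partial_\theta(\pm G_t'\,\tau_t^\pm)+2(\pm G_t-\lambda)\,\tau_t^\pm,\qquad G_t(\theta)=\int K(\theta,\cdot)\,\dd(\alpha\delta_0-\tau_t),
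\end{equation}
where $\tau_0^\pm=w^\pm\gamma$ with $w^+>0$ and $w^-\geq0$. It is stated there for $\lambda=0$ and $w^\pm=1/2$; Appendix~\ref{app:flow} recalls the derivation in the form used here. For those values, Hajjar and Chizat conjectured from simulations that
\begin{equation}\label{eq:conj}
\tau_t^+\to\alpha\delta_0\qquad\text{and}\qquad\tau_t^-\to0\qquad\text{as }t\to\infty.
\end{equation}

\subsection{Summary of contributions}

All our convergence results start from the initialization above and assume nothing about the trajectory.
\begin{itemize}
\item In Section~\ref{sec:tools}, we compare the growth of the neurons close to $H$ with the rate at which they are pushed away, and prove a kernel inequality which controls this rate (Proposition~\ref{prop:key}).
\item In Section~\ref{sec:global}, we prove our main result: for $\lambda=0$ and all $1\leq d_H<d$, the loss tends to zero at an explicit rate (Theorem~\ref{th:main}). It follows that $\tau_t^+-\tau_t^-\to\alpha\delta_0$ in the sense of moments.
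\item In Section~\ref{sec:align}, we prove the analogue of~\eqref{eq:conj} with an exponential rate under arbitrarily small weight decay (Theorem~\ref{th:decay}). We also prove~\eqref{eq:conj} for $\lambda=0$ and positive output weights, with matching upper and lower rates if $d_H\geq3$ (Theorem~\ref{th:positive}).
\end{itemize}
When $\lambda=0$ and $w^->0$, we reduce~\eqref{eq:conj} to the statement $\tau_t^-(I)\to0$, which we neither prove nor disprove.

\subsection{Related work}\label{sec:related}

\paragraph{Conditional global convergence.}
Chizat and Bach~\cite{CB} show that a convergent mean-field GF with a sufficiently spread initialization has an optimal limit. Wojtowytsch~\cite{W} treats ReLU networks, assuming that the velocity potential has a unique limit and satisfies a Morse--Sard property. The recent extensions of Petit, Poon and Peyr\'e~\cite{PPP} are also conditional on convergence. We borrow from~\cite{CB,W} the idea that a non-optimal state makes some neurons grow exponentially, which is incompatible with the slow growth of the total mass. In those works, the assumed convergence is what keeps these neurons in a favourable region. Here Proposition~\ref{prop:key} plays that role.

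\paragraph{Convergence rates.}
Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} obtain polynomial rates for ReLU networks, given a small initial loss, output weights of one sign, and a target measure with a positive Sobolev density. They point out the additional difficulty of two signs in their Remark~1.8. Our target measure is singular, and the initial loss is not small. Lin and Rigollet~\cite{LR} obtain global convergence through an entropy inequality, for mass-preserving flows of spectrally non-negative interaction energies. For finitely many teacher neurons, local rates are proved by Chizat~\cite{C} with regularization and by Zhou, Ge and Jin~\cite{ZGJ} without it. The local steps of our proofs for Section~\ref{sec:align} adapt their gradient inequalities. Global guarantees are also given in~\cite{C}, when the positions move slowly enough relative to the masses.

\paragraph{Low-dimensional structure.}
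With fixed positive output weights, Xu and Du~\cite{XD} prove a global rate $t^{-3}$ for learning one ReLU neuron at finite width, and Mahankali et al.~\cite{MHD} analyze a one-dimensional mean-field reduction for quartic activations. Mousavi-Hosseini et al.~\cite{MH} prove alignment with the hidden sub-space when the first layer is trained with a large enough weight decay. Zhou, Xu, Du and Fazel~\cite{ZXDF} study targets built on finitely many orthogonal directions, from a standard initialization and with weight decay. We know of no earlier unconditional convergence result for~\eqref{eq:pde}.

\subsection{Notations}

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$, $\E$ and $\Var$ for the inner product, norm, mean and variance in $L^2(\rho)$. The residual is $R_t=f^*-f(\mu_t;\cdot)$ and $r_t=\|R_t\|_2$, so that $F(\mu_t)=r_t^2/2$ and $G_t(\theta)=\langle R_t,\Phi_\theta\rangle$. We set $\bar\tau_t=\tau_t^++\tau_t^-$ and $M_t=\bar\tau_t(I)$. Dots denote time derivatives. The constants $c,C>0$ may change from line to line and depend only on $d$, $d_H$, $w^\pm$ and $\lambda$.

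\section{Growth and repulsion near the sub-space}\label{sec:tools}

By symmetry $G_t'(0)=0$, so a neuron lying in $H$ stays there. The mass of a positive neuron close to $H$ grows at rate $2(G_t(0)-\lambda)$, and its angle grows at rate $G_t''(0)$. We measure the accumulated repulsion by
\[
B(t)=\int_0^tG_{t'}''(0)\,\dd t',\qquad B^*(t)=\max_{[0,t]}B,
\]
and call $t$ a \emph{record time} if $B(t)=B^*(t)$. Since the total mass grows at most linearly, any sustained growth at $H$ must be offset by repulsion.

\begin{lemma}[Growth requires repulsion]\label{lem:escape}
Let $T\geq3$ and $0\leq t\leq T$. Then
\begin{equation}\label{eq:escape}
2\int_0^t\big(G_{t'}(0)-\lambda\big)\,\dd t'\leq d_\perp B^*(t)+C\log T.
\end{equation}
If $t$ is a record time, then also $\tau_t^+([0,\varepsilon])\leq C\,T^3\varepsilon$ for every $\varepsilon>0$.
\end{lemma}

To bound the repulsion, we use the operator
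\[
\cL g(\theta)=\cot(\theta)\,g'(\theta),\qquad \cL g(0)=g''(0),
\]
defined on even $C^2$ functions.

\begin{proposition}[Kernel inequality]\label{prop:key}
Let $\eta$ be a finite signed measure on $I$, and let $R=\int\Phi_\theta\,\dd\eta(\theta)$ and $G(\theta)=\langle R,\Phi_\theta\rangle$. With $c_d=\frac{d_H}{d_\perp(d+1)}$, one has
\begin{equation}\label{eq:key}
Q(\eta):=c_d\,(\E R)^2-\int\cL G\,\dd\eta\ \geq\ \Var R.
\end{equation}
If $d_H=1$, then moreover
\begin{equation}\label{eq:holder}
|\cL G(\theta)-\cL G(0)|^2\leq C\,\theta\,Q(\eta)\qquad\text{for }\theta\in[0,\pi/4].
\end{equation}
\end{proposition}

Both results are proved in Appendix~\ref{app:tools}. Testing an equation against a well-chosen vector field, as in~\eqref{eq:key}, is the classical method behind Pohozaev and virial identities. The field used here is singular at $H$, and therefore detects the curvature of $G_t$ there. Indeed, the choice $\eta=\alpha\delta_0-\tau_t$ gives
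\begin{equation}\label{eq:curv}
\alpha\,G_t''(0)\leq c_d\,r_t^2+\int\cL G_t\,\dd\tau_t.
\end{equation}

\begin{remark}
At a non-optimal stationary point with $\lambda=0$, one has $\alpha G(0)=r^2>0$, there is no mass near $0$, and the integral in~\eqref{eq:curv} vanishes. Since $d_\perp c_d<1$, it follows that $d_\perp G''(0)<G(0)$. Thus growth dominates repulsion at \emph{every} such point, and always at the same place. This is why we do not need to know which stationary points the flow approaches.
\end{remark}

\section{Global convergence of the predictor}\label{sec:global}

We now state our main result.

\begin{theorem}[Global convergence]\label{th:main}
Let $\lambda=0$ and $1\leq d_H<d$. Then $f(\mu_t;\cdot)\to f^*$ in $L^2(\rho)$, and for all $t\geq3$,
\[
F(\mu_t)\leq C\begin{cases}(\log t)^{-2}&\text{if }d_H\geq3,\\ (\log t)^{-1}&\text{if }d_H=2,\\ (\log t)^{-1/2}&\text{if }d_H=1.\end{cases}
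\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. When the loss decreases slowly, $G_t(0)$ is positive and there is little mass near $0$, so the integral in~\eqref{eq:curv} is small despite the singularity of $\cL$. At the other times, the repulsion is paid for by the decrease of the loss. Lemma~\ref{lem:escape} then yields a Gr\"onwall inequality in which a negative power of $r_t$ plays the role of time. The three cases reflect the regularity of $\theta\mapsto\Phi_\theta$ at $0$. We do not claim that these rates are sharp.

\begin{corollary}[Concentration of the signed measure]\label{cor:moments}
Let $\lambda=0$. For every polynomial $\psi$, there is a constant $C_\psi$ such that
\[
\Big|\int\psi(\sin^2\theta)\,\dd(\tau_t^+-\tau_t^-)(\theta)-\alpha\,\psi(0)\Big|\leq C_\psi\,r_t\xrightarrow[t\to\infty]{}0.
\]
In particular, \eqref{eq:conj} holds in the weak topology if and only if $\tau_t^-(I)\to0$.
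\end{corollary}

\begin{proof}
By~\eqref{eq:funk} below, $\psi(\sin^2\theta)=\langle\varphi,\Phi_\theta\rangle$ for some $\varphi\in L^2(\rho)$, so the left-hand side equals $|\langle\varphi,R_t\rangle|$. If $\tau_t^-(I)\to0$, the choices $\psi(s)=1$ and $\psi(s)=s$ give $\tau_t^+(I)\to\alpha$ and $\int\sin^2\theta\,\dd\tau_t^+\to0$.
\end{proof}

\section{Alignment of the neurons with the sub-space}\label{sec:align}

By Corollary~\ref{cor:moments}, the only possible obstruction to alignment is a population of positive and negative neurons which cancel each other. We rule it out in two settings. The proofs are in Appendix~\ref{app:align}.

\subsection{Exponential convergence with weight decay}

Let $\lambda_{\max}=\alpha K(0,0)=d_H/(\alpha d)$ and $\alpha_\lambda=\alpha(1-\lambda/\lambda_{\max})$. For $\lambda\geq\lambda_{\max}$ the zero network minimizes $F_\lambda$, so the next result covers every non-trivial weight decay.

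\begin{theorem}[Alignment with weight decay]\label{th:decay}
Let $0<\lambda<\lambda_{\max}$ and $1\leq d_H<d$. Then for all $t\geq0$,
\[
\big(F_\lambda(\mu_t)-\min F_\lambda\big)+\int\theta^2\,\dd\tau_t^++\big|\tau_t^+(I)-\alpha_\lambda\big|+\tau_t^-(I)\leq Ce^{-ct}.
\]
\end{theorem}

\begin{remark}
The limit is $(\alpha_\lambda\delta_0,0)$. Letting $t\to\infty$ and then $\lambda\to0$ therefore selects exactly the pair $(\alpha\delta_0,0)$ of~\eqref{eq:conj}.
\end{remark}

\subsection{Sharp rates for positive output weights}

Output weights keep their sign along the flow. If they all start positive, no cancellation is possible, although both layers are still trained.

\begin{theorem}[Alignment without weight decay]\label{th:positive}
Let $\lambda=0$ and $w^-=0$. Then $\tau_t^+\to\alpha\delta_0$ weakly, for all $1\leq d_H<d$. If $d_H\geq3$, then for all $t\geq1$,
\[
\frac c{t^2}\leq F(\mu_t)\leq\frac C{t^2},\qquad\frac ct\leq\int\theta^2\,\dd\tau_t^+\leq\frac Ct.
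\]
\end{theorem}

\section{Conclusion}

For the target $\|x^H\|$, we have shown that infinitely wide two-layer ReLU networks trained by GF: $(i)$ reach zero loss in the limit, in all dimensions, $(ii)$ align with $H$ exponentially fast under any non-trivial weight decay, and $(iii)$ align with $H$ without weight decay when the output weights are positive. For the unregularized flow with both signs, it remains open whether the negative mass vanishes and whether the loss decays polynomially. We have not tracked the dependence of the constants on the dimension.

\appendix
\section*{Appendix}

\section{Additional notations and preliminary results}

\subsection{Regularity of the kernel and of the features}\label{app:kernel}

\paragraph{The kernel.}
Since $u_\theta$ has a symmetric law, $\Phi_\theta(x)=\frac12\E|u_\theta^\top x|$. The arc-cosine formula~\cite{CS} gives, for an independent copy $u'$ of $u$,
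\[
K(\theta,\theta')=\frac1{2\pi d}\,\E\,k(u_\theta^\top u'_{\theta'}),\qquad k(z)=\sqrt{1-z^2}+z\arcsin z\in[1,\pi/2].
\]
We have $k(\cos\phi)=\frac\pi2\cos\phi+(\sin\phi-\phi\cos\phi)$, and the last bracket is $\phi^3$ times a smooth function of $\phi^2$. As $k$ is even, $(u,v)\mapsto k(u^\top v)$ is of class $C^{2,1}$ on $\Sp\times\Sp$. Hence $K\in C^{2,1}(\R^2)$, and $K$ is even and $\pi$-periodic in each variable. For $\eta$, $R$, $G$ as in Proposition~\ref{prop:key}, it follows that $G'(0)=G'(\pi/2)=0$ and
\begin{equation}\label{eq:reg}
\|G\|_{C^{2,1}}+\|\cL G\|_\infty\leq C\,|\eta|(I),\qquad \|G\|_\infty,\ \|G'\|_\infty\leq\|R\|_2.
\end{equation}
For $\cL G$ we used $\cL G(\theta)=\theta\cot\theta\int_0^1G''(z\theta)\,\dd z$. The same formula shows that $\cL_\theta K(\theta,\theta')$ is continuous on $I^2$, and Lipschitz in $\theta'$ uniformly in $\theta$. The last two bounds hold because $\Phi_\theta(x)$ is bounded by $1$ and $1$-Lipschitz in $\theta$.

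\paragraph{The features.}
Let $d_H\geq2$ and $x^H\neq0$. Write $\xi^\top x=\|x^H\|U$ and $V=\zeta^\top x$. The function $\Pi(z)=\mathbb P(|U|\leq z)$ satisfies $\Pi(z)\leq Cz$, and $\Pi(z)/z$ has a limit at $0$. By symmetry of $U$,
\[
2\,\partial_\theta\Phi_\theta(x)=-\|x^H\|\sin\theta\;\E\big[U\operatorname{sign}(u_\theta^\top x)\big]+\cos\theta\;\E\Big[|V|\,\Pi\Big(\frac{|V|\tan\theta}{\|x^H\|}\Big)\Big].
\]
Consequently,
\begin{equation}\label{eq:feature}
|\partial_\theta\Phi_\theta(x)|\leq\frac{C\,\theta}{\|x^H\|},\qquad\text{and}\qquad\frac{\partial_\theta\Phi_\theta(x)}\theta\text{ has a limit as }\theta\to0.
\end{equation}
Note that $\rho(\|x^H\|\leq z)\leq Cz^{d_H}$, so $1/\|x^H\|\in L^2(\rho)$ when $d_H\geq3$.

\subsection{Jacobi polynomials}\label{app:jacobi}

Set $p=d_\perp/2$, $q=d_H/2$ and $h=p+q=d/2$. Under $\gamma$, the variable $s=\sin^2\theta$ has density $\omega(s)\propto s^{p-1}(1-s)^{q-1}$, and $\cL=2(1-s)\partial_s$. The orthogonal polynomials normalized by $P_n(0)=1$ are $P_n=P_n^{p,q}={}_2F_1(-n,n+h-1;p;s)$. By~\cite[Chapter~IV]{Sz}, the numbers $\pi_n=(\int P_n^2\,\omega)^{-1}$ are
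\[
\pi_0=1,\qquad\pi_n=\frac{(2n+h-1)\,(p)_n\,(h)_{n-1}}{n!\,(q)_n}\quad(n\geq1),
\]
where $(\cdot)_n$ is the rising factorial. Averaging over the orthogonal maps that preserve $H$ shows that $Y_n(x)=P_n(\|x^\perp\|^2)$ is orthogonal on $\Sp$ to all polynomials of degree less than $2n$. It is therefore a spherical harmonic of degree $2n$. The Funk--Hecke formula and the ReLU eigenvalues computed in~\cite[Appendix~D]{Bach} give
\begin{equation}\label{eq:funk}
\int\Phi_\theta\,P_n(\sin^2\theta)\,\dd\gamma=\epsilon_n\hs_nY_n,\qquad\langle Y_n,\Phi_\theta\rangle=\epsilon_n\hs_nP_n(\sin^2\theta),\qquad\frac{\hs_{n+1}}{\hs_n}=\frac{|2n-1|}{2n+d+1},
\end{equation}
with $\hs_n>0$, $\epsilon_n\in\{-1,1\}$ and $\epsilon_0=1$.

\subsection{The flow and its dissipation}\label{app:flow}

A neuron follows $\dot a=g_t(b)-\lambda a$ and $\dot b=a\nabla g_t(b)-\lambda b$, where $g_t(b)=\langle R_t,\sigma(b^\top\cdot)\rangle=\|b\|\,G_t(\theta(b))$. Thus $|a|=\|b\|$ is preserved, and so are the sign of $a$ and the directions of $b^H$ and $b^\perp$. The angle $X_t^\pm$ of the neuron, and the factor $m_t^\pm$ by which $|a|\,\|b\|$ has been multiplied, satisfy
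\begin{equation}\label{eq:char}
\dot X_t^\pm=\pm G_t'(X_t^\pm),\qquad\dot m_t^\pm=2\big(\pm G_t(X_t^\pm)-\lambda\big)m_t^\pm,\qquad\tau_t^\pm=(X_t^\pm)_\#(m_t^\pm\tau_0^\pm),
\end{equation}
with $X_0^\pm(\theta)=\theta$ and $m_0^\pm=1$. This is the Lagrangian form of~\eqref{eq:pde}. As $K\in C^{2,1}$, it is a locally Lipschitz ODE in $C(I)^4$, and the maps $X_t^\pm$ are increasing homeomorphisms of $I$. Differentiating along~\eqref{eq:char}, and using $r_t^2=\alpha G_t(0)-\int G_t\,\dd\tau_t$, we get
\begin{gather}
-\frac{\dd}{\dd t}\Big(\frac{r_t^2}2+\lambda M_t\Big)=D_t:=\sum_\pm\int\big[(G_t')^2+2(\pm G_t-\lambda)^2\big]\dd\tau_t^\pm,\label{eq:diss}\\
\tfrac12\dot M_t=\int G_t\,\dd\tau_t-\lambda M_t=\alpha G_t(0)-r_t^2-\lambda M_t,\qquad|\dot M_t|\leq\sqrt{2D_tM_t}.\label{eq:mass}
\end{gather}
The last bound is the Cauchy--Schwarz inequality. Since $\alpha G_t(0)=\langle R_t,f^*\rangle\leq r_t$, we have $\dot M_t\leq1/2$. The solution is therefore global, and $M_t\leq M_0+t/2$.

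\section{Proofs of the results of Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:escape}}

By~\eqref{eq:reg}, $\|G_{t'}\|_{C^{2,1}}\leq CT$ for $t'\leq T$. We can thus choose $\delta=cT^{-2}\leq1$ so that, for $t'\leq T$ and $\theta\in(0,\delta]$,
\[
|G_{t'}'(\theta)/\theta-G_{t'}''(0)|\leq1/T,\qquad|G_{t'}(\theta)-G_{t'}(0)|\leq1/T.
\]
Let $\varepsilon_0=\delta e^{-B^*(t)-2}$ and $\theta\in(0,\varepsilon_0]$. For $t'\leq t$, as long as $X^+_{t'}(\theta)$ has not exceeded $\delta$, we have $|\log(X^+_{t'}(\theta)/\theta)-B(t')|\leq1$, and hence $X^+_{t'}(\theta)\leq\delta/e$. So this neuron stays in $[0,\delta]$ up to time $t$. Writing $J$ for the left-hand side of~\eqref{eq:escape}, we obtain
\begin{equation}\label{eq:linear}
X_t^+(\theta)\geq\theta\,e^{B(t)-1},\qquad|\log m_t^+(\theta)-J|\leq2\qquad(0<\theta\leq\varepsilon_0).
\end{equation}
Since $\gamma([0,\varepsilon])$ is comparable to $\varepsilon^{d_\perp}$ for $\varepsilon\leq1$, we have $CT\geq M_t\geq c\,\varepsilon_0^{d_\perp}e^J$. Taking logarithms gives~\eqref{eq:escape}.

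Now let $t$ be a record time and put $z=e^3\varepsilon/\delta$. If $z<1$, then~\eqref{eq:linear} gives $X_t^+(z\varepsilon_0)\geq\varepsilon$. By monotonicity of $X_t^+$,
\[
\tau_t^+([0,\varepsilon])\leq C(z\varepsilon_0)^{d_\perp}e^J\leq Cz\,M_t\leq CT^3\varepsilon.
\]
If $z\geq1$, the bound $\tau_t^+([0,\varepsilon])\leq zM_t$ is trivial.\qed

\subsection{Proof of Proposition~\ref{prop:key}}

By Appendix~\ref{app:kernel}, all terms in~\eqref{eq:key} and~\eqref{eq:holder} are obtained by integrating continuous kernels against $\eta$ or $\eta\otimes\eta$. Every finite signed measure is a weak limit, with bounded total variation, of measures whose density with respect to $\gamma$ is a polynomial in $s$. We may therefore assume that $\eta$ has such a density. Set
\[
\eta_n=\int P_n\,\dd\eta,\qquad S_n=\sum_{j<n}\pi_j\eta_j,\qquad y_n=\hs_n\sqrt{\pi_n}\,\eta_n,\qquad z_n=\frac{\hs_nS_n}{\sqrt{\pi_n}}.
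\]
Only finitely many $\eta_n$ are non-zero. By~\eqref{eq:funk}, $G=\sum_n\hs_n^2\pi_n\eta_nP_n$, $\E R=y_0$ and $\Var R=\sum_{n\geq1}y_n^2$. Moreover $z_0=0$ and
\[
z_{n+1}=\varrho_n(y_n+z_n),\qquad\varrho_n=\frac{\hs_{n+1}}{\hs_n}\sqrt{\frac{\pi_n}{\pi_{n+1}}}.
\]
In this proof, primes denote derivatives in $s$.

\paragraph{First step: the matrix of $\cL$.}
We claim that for $n\geq1$,
\begin{equation}\label{eq:triangular}
(1-s)P_n'=-nP_n-\frac{2n+h-1}{\pi_n}\sum_{j<n}\pi_jP_j.
\end{equation}
The coefficient of $P_n$ is read from the leading term. For $1\leq j\leq n$, integration by parts gives
\[
\int(P_j-1)(1-s)P_n'\,\omega=-\int P_n\,\big[(P_j-1)(1-s)\omega\big]',
\]
with no boundary term because $P_j(0)=1$. The derivative on the right is $\omega$ times a polynomial of degree $j$, whose leading coefficient is $-(j+h-1)$ times that of $P_j$. The right-hand side is thus $0$ for $j<n$, and $(n+h-1)/\pi_n$ for $j=n$. The case $j=n$ gives $\int(1-s)P_n'\,\omega=-(2n+h-1)/\pi_n$. The cases $j<n$ show that $\int P_j(1-s)P_n'\,\omega$ has this same value. This proves~\eqref{eq:triangular}, and therefore
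\begin{equation}\label{eq:form}
-\frac12\int\cL G\,\dd\eta=\sum_{n\geq1}\big[n\,y_n^2+(2n+h-1)\,y_nz_n\big].
\end{equation}

\paragraph{Second step: a telescoping sum of squares.}
For $n\geq1$, put $\nu=n-\frac12$ and
\[
A_n=\frac{(\nu+h)(2\nu+h)}{2\nu},\qquad\tilde A_n=\frac{\nu(2\nu+h)}{2(\nu+h)},\qquad v_n=y_n+\frac{2\nu+h}\nu\,z_n.
\]
Expanding both sides verifies the identity
\begin{equation}\label{eq:squares}
\nu y_n^2+(2\nu+h)y_nz_n+A_nz_n^2=\tilde A_n(y_n+z_n)^2+\frac{\nu h}{2(\nu+h)}\,v_n^2.
\end{equation}
Using the formulas for $\pi_n$ and $\hs_n$, and then $p\geq\frac12$ and $q\leq h-\frac12$, we find
\[
\frac{A_{n+1}\varrho_n^2}{\tilde A_n}=\frac{\nu(\nu+h)}{(\nu+1)(\nu+h+1)}\cdot\frac{(n+1)(n+q)}{(n+p)(n+h-1)}\leq\frac{\nu(\nu+\frac32)}{(\nu+1)^2}\cdot\frac{(\nu+h)^2}{(\nu+h+1)(\nu+h-\frac12)}.
\]
Both factors on the right are at most $1$, the second because $\nu+h\geq1$. Hence $\tilde A_n(y_n+z_n)^2\geq A_{n+1}z_{n+1}^2$. The coefficient of $v_n^2$ in~\eqref{eq:squares} is at least $1/6$, so the $n$-th term of~\eqref{eq:form} is at least
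\[
\tfrac12y_n^2+\tfrac16v_n^2+A_{n+1}z_{n+1}^2-A_nz_n^2.
\]
Finally, $A_1=(h+\frac12)(h+1)$ and $\varrho_0^2=\frac{q}{p(h+1)(2h+1)^2}$, which gives $2A_1z_1^2=c_d\,y_0^2$. Summing over $n$, we obtain
\begin{equation}\label{eq:coercive}
Q(\eta)\geq\sum_{n\geq1}\big(y_n^2+\tfrac13v_n^2\big),
\end{equation}
which implies~\eqref{eq:key}.

\paragraph{Third step: the case $d_H=1$.}
Since $4z_n^2\leq(v_n-y_n)^2\leq4(y_n^2+v_n^2/3)$, inequality~\eqref{eq:coercive} also gives $\sum_nz_n^2\leq Q(\eta)$. We use three classical facts, valid for all $p,q>0$ \cite[(4.21.7), (4.5.4) and Theorem~7.32.2]{Sz}:
\begin{gather*}
(P_n^{p,q})'=-\tfrac{n(n+p+q-1)}p\,P_{n-1}^{p+1,q+1},\qquad P_{n-1}^{p,q}-P_n^{p,q}=\tfrac{2n+p+q-2}p\,s\,P_{n-1}^{p+1,q},\\
|P_n^{p,q}(s)|\leq C_{p,q}\,(1+n\sqrt s)^{1/2-p}\qquad(0\leq s\leq\tfrac12).
\end{gather*}
As $p\geq\frac12$, the third gives $|P_n^{p+1,q+1}|\leq C$ and $s|P_n^{p+2,q+1}|\leq C(1+n)^{-2}$ on $[0,\frac12]$. The second then gives $|P_{n-1}^{p+1,q+1}-P_n^{p+1,q+1}|\leq C/n$, and the first gives
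\[
|P_n'|\leq Cn^2,\qquad|P_{n-1}'-P_n'|\leq Cn\qquad\text{on }[0,\tfrac12].
\]
We have $\hs_n=O(n^{-h-1})$, $\pi_n=O(n^{2p-1})$ and $\hs_{n-1}/\hs_n=1+O(1/n)$. Summing $G=\sum_n\hs_n^2(S_{n+1}-S_n)P_n$ by parts yields, on $[0,\frac12]$,
\[
\cL G=\sum_{n\geq1}z_n\psi_n,\qquad\psi_n=\frac{\sqrt{\pi_n}}{\hs_n}\,\cL\big(\hs_{n-1}^2P_{n-1}-\hs_n^2P_n\big).
\]
The boundary term vanishes because $S_n$ is eventually constant and $n^2\hs_n^2\to0$. For $q=\frac12$ we have $\hs_n\sqrt{\pi_n}=O(n^{-2})$, so $|\psi_n|\leq C/n$ on $[0,\frac12]$. Since $\psi_n$ is a polynomial of degree at most $n$, Markov's inequality gives $|\psi_n'|\leq Cn$ there. By the Cauchy--Schwarz inequality,
\[
|\cL G(\theta)-\cL G(0)|^2\leq C\,Q(\eta)\sum_{n\geq1}\min(n^{-2},n^2s^2)\leq C\,Q(\eta)\sqrt s,
\]
which proves~\eqref{eq:holder}.\qed

\section{Proof of the global convergence: Theorem~\ref{th:main}}\label{app:main}

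Here $\lambda=0$, so $r_t$ is non-increasing and $r_t\dot r_t=-D_t$. It suffices to bound $r_T$ for large $T$, and we may assume that $r_T\geq T^{-1/4}$. All times below lie in $[0,T]$. We set
\[
Z(t)=1+M_t+\int_0^tr^2,\qquad\text{so that}\qquad Z(T)\geq Tr_T^2\geq\sqrt T.
\]
By~\eqref{eq:mass}, $2\alpha\int_0^tG(0)=M_t-M_0+2\int_0^tr^2$. Lemma~\ref{lem:escape} thus reads
\begin{equation}\label{eq:Z}
Z(t)\leq C\log T+\alpha\,d_\perp B^*(t)-\int_0^tr^2.
\end{equation}

\subsection{The repulsion at slow times}

Call a time \emph{slow} if $DM\leq r^4/2$, and \emph{fast} otherwise. At a slow time, \eqref{eq:mass} gives $\alpha G(0)\geq r^2/2$. Suppose that $\delta>0$ satisfies
\begin{equation}\label{eq:delta}
|G(\theta)-G(0)|\leq\frac{r^2}{4\alpha}\qquad\text{for all }\theta\in I\cap[0,\delta].
\end{equation}
Then $G\geq r^2/(4\alpha)$ on this set, so $\bar\tau([0,\delta])\leq8\alpha^2D/r^4$ by~\eqref{eq:diss}. Outside this set, $|\cL G|\leq|G'|/\delta$. Therefore
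\[
\Big|\int\cL G\,\dd\tau\Big|\leq8\alpha^2\|\cL G\|_\infty\frac D{r^4}+\frac{\sqrt{DM}}\delta.
\]
We insert this into~\eqref{eq:curv} and apply Young's inequality, using $d_\perp c_d<1$. At every slow time we get
\begin{equation}\label{eq:slow}
\alpha\,d_\perp G''(0)\leq r^2+C\Big(\|\cL G\|_\infty\frac D{r^4}+\frac{DM}{\delta^2r^2}\Big).
\end{equation}

\subsection[]{The case $d_H\geq2$}

We first show that
\begin{equation}\label{eq:Lambda}
|G_t'(\theta)|\leq\Lambda\,r_t\,\theta,\qquad\text{where }\Lambda=C\text{ if }d_H\geq3\text{ and }\Lambda=C\sqrt{\log T}\text{ if }d_H=2.
\end{equation}
By~\eqref{eq:feature}, $|G_t'(\theta)|\leq C\theta\,\E\big[|R_t|/\|x^H\|\big]$. For $d_H\geq3$, the Cauchy--Schwarz inequality concludes. For $d_H=2$, it bounds the contribution of $\{\|x^H\|>T^{-2}\}$ by $Cr_t\sqrt{\log T}$. The complement contributes at most $C\|R_t\|_\infty T^{-2}\leq C/T\leq Cr_t$. This proves~\eqref{eq:Lambda}.

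It follows that $\|\cL G\|_\infty\leq\Lambda r$, and that~\eqref{eq:delta} holds with $\delta^2=r/(2\alpha\Lambda)$. At slow times, \eqref{eq:slow} gives
\[
\alpha\,d_\perp G''(0)\leq r^2+C\Lambda\,(1+M)\frac D{r^3}.
\]
This also holds at fast times, where $G''(0)\leq\Lambda r\leq2\Lambda DM/r^3$. The right-hand side is non-negative, so its integral over $[0,t]$ bounds $\alpha d_\perp B^*(t)$. Hence~\eqref{eq:Z} becomes
\[
Z(t)\leq C\log T+C\Lambda\int_0^tZ\,\frac D{r^3}.
\]
Since $D/r^3$ is the time derivative of $1/r$, Gr\"onwall's lemma gives $\sqrt T\leq C(\log T)\,e^{C\Lambda/r_T}$. For large $T$ this forces $r_T\leq C\Lambda/\log T$, which is the claim for $d_H\geq2$.

\subsection[]{The case $d_H=1$}

Now $G''(0)$ is no longer controlled by $r$, and the fast times need another argument. Only record times contribute to $B^*$, and at those times we have the following bound.

\begin{lemma}\label{lem:record}
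Let $\ell=\sqrt{\log T}$ and $W_t=\int_t^{t+\ell}DM$. There is a constant $C_*$, independent of $T$, such that $G_t''(0)\leq C_*(\ell+\sqrt{\ell W_t})$ at every record time $t\leq T-\ell$.
\end{lemma}

\begin{proof}
Suppose that $N:=G_t''(0)>C_*(\ell+\sqrt{\ell W_t})$. We reach a contradiction for $C_*$ large enough. The constants $C$ below do not depend on $C_*$.

\emph{The repulsion persists.} The functions $\cL_\theta K(\theta,\cdot)$ are uniformly bounded and Lipschitz. By~\eqref{eq:char}, for $t'\in[t,t+\ell]$,
\[
\|\cL G_{t'}-\cL G_t\|_\infty\leq C\int_t^{t+\ell}\!\!\int(|G'|+|G|)\,\dd\bar\tau\leq C\int_t^{t+\ell}\sqrt{DM}\leq C\sqrt{\ell W_t}\leq N/8.
\]
Since $|\cL G_t(\theta)|\leq r_0/\theta$, there is a smallest $\theta_1>0$ with $\cL G_t(\theta_1)=N/2$, and $\theta_1\leq2r_0/N\leq\pi/4$. For all $t'\in[t,t+\ell]$, we then have
\begin{equation}\label{eq:frozen}
\cL G_{t'}\geq N/4\ \text{ on }[0,\theta_1],\qquad\cL G_{t'}(0)-\cL G_{t'}(\theta_1)\geq N/4.
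\end{equation}

\emph{The positive neurons leave.} By~\eqref{eq:frozen}, $G_{t'}'(\theta)\geq N\theta/4$ on $[0,\theta_1]$. Consider a positive neuron lying in $[0,\theta_1]$ at a time $t'\in[t+\ell/2,t+\ell]$. Following it backwards, its angle at time $t$ was at most $e^{-N\ell/8}\leq T^{-C_*/8}$. Its mass has since been multiplied by at most $e^{2r_0\ell}\leq T^{2r_0}$. As $t$ is a record time, Lemma~\ref{lem:escape} gives
\[
\tau_{t'}^+([0,\theta_1])\leq C\,T^{3+2r_0-C_*/8}\leq1/T.
\]

\emph{Contradiction.} Choose $t'\in[t+\ell/2,t+\ell]$ with $D_{t'}M_{t'}\leq2W_t$, and let $\eta=\alpha\delta_0+\tau_{t'}^--\tau_{t'}^+$. By~\eqref{eq:frozen}, the atom $\alpha\delta_0$ and the restriction of $\tau_{t'}^-$ to $[0,\theta_1]$ contribute non-negatively to $\int\cL G_{t'}\,\dd\eta$. Since $\|\cL G_{t'}\|_\infty\leq CT$,
\[
Q(\eta)\leq r_0^2+CT\,\tau_{t'}^+([0,\theta_1])+\frac{\sqrt{D_{t'}M_{t'}}}{\theta_1}\leq C+\frac{\sqrt{2W_t}}{\theta_1}.
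\]
Now~\eqref{eq:holder} and~\eqref{eq:frozen} give $N^2\leq C(1+\sqrt{W_t})\leq CN$. This is impossible for large $C_*$, because $N>C_*$.
\end{proof}

By~\eqref{eq:reg}, we can use~\eqref{eq:slow} with $\delta=r/(4\alpha)$ and $\|\cL G\|_\infty\leq C(1+M)$. At fast record times, we use Lemma~\ref{lem:record} together with $\sqrt{\ell W}\leq\ell+W$ and $1\leq2DM/r^4$. Thus, at every record time in $[0,T-\ell]$,
\[
\alpha\,d_\perp G''(0)\leq r^2+C\ell\,(1+M)\frac D{r^4}+CW.
\]
The function $B^*$ is locally Lipschitz. Almost everywhere, its derivative equals $G''(0)$ at record times and $0$ at other times. Also $\int_0^tW\leq\ell\int_0^{t+\ell}DM\leq\ell\,r_0^4\int_0^{t+\ell}DM/r^4$. Hence~\eqref{eq:Z} gives
\[
Z(t)\leq C\log T+C\ell\int_0^{t+\ell}Z\,\frac D{r^4}\qquad(0\leq t\leq T-\ell).
\]
Since $\dot Z\leq C$, we have $Z(t+\ell)\leq Z(t)+C\ell$, and $Z\leq C\ell$ on $[0,\ell]$. Therefore
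\[
Z(t)\leq C\log T+C\ell\int_0^tZ\,\frac D{r^4}\qquad(0\leq t\leq T).
\]
As $2D/r^4$ is the time derivative of $r^{-2}$, Gr\"onwall's lemma gives $\sqrt T\leq C(\log T)\,e^{C\ell/r_T^2}$. For large $T$ this forces $r_T^2\leq C\ell/\log T=C(\log T)^{-1/2}$, which completes the proof of Theorem~\ref{th:main}.\qed

\section{Proofs of the alignment results of Section~\ref{sec:align}}\label{app:align}

\subsection{Proof of Theorem~\ref{th:decay}}

By~\eqref{eq:diss}, $M_t\leq F_\lambda(\mu_0)/\lambda$, so $G_t$ is bounded in $C^{2,1}$ uniformly in time.

\paragraph{First step: the excess objective.}
Let $\kappa(\theta)=K(\theta,0)/K(0,0)$. Since $k(0)=1$ and $k''(z)=(1-z^2)^{-1/2}$, the even Taylor coefficients of $k$ are positive. Hence $\kappa=\sum_{j\geq0}\kappa_j\cos^{2j}\theta$ with $\kappa_j>0$ and $\sum_j\kappa_j=1$. It follows that $\kappa>0$, that $c\theta^2\leq1-\kappa\leq C\theta^2$ on $I$, and that $\beta:=-\kappa''(0)=\sum_j2j\kappa_j>0$. Moreover,
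\begin{equation}\label{eq:chi}
\chi:=\cL\kappa+\beta\kappa=\sum_{i,j}\kappa_i\kappa_j\,(i-j)(\cos^{2j}\theta-\cos^{2i}\theta)\geq0,\qquad\chi(0)=0.
\end{equation}
Set $\tilde\eta=\alpha_\lambda\delta_0-\tau$. Its potential is $\tilde G=\int K(\cdot,\theta')\,\dd\tilde\eta(\theta')=G-\lambda\kappa$, and we write $\tilde r^2=\int\tilde G\,\dd\tilde\eta=\|\alpha_\lambda\Phi_0-f(\mu_t;\cdot)\|_2^2$. Define
\[
P=\lambda\int(1-\kappa)\,\dd\tau^++\lambda\int(1+\kappa)\,\dd\tau^-,\qquad\Delta=\frac{\tilde r^2}2+P.
\]
Expanding the square gives $F_\lambda(\mu_t)=\Delta_t+\lambda\alpha_\lambda+\lambda^2/(2K(0,0))$. For an arbitrary $\mu$, the same computation gives this relation with ``$\geq$'', because $a^2+\|b\|^2\geq2|a|\,\|b\|$. The constant is attained by a rotation-invariant network in $H$ with $a=\|b\|=\sqrt{\alpha_\lambda}$. Thus $\Delta_t=F_\lambda(\mu_t)-\min F_\lambda$ and $\dot\Delta=-D$. From $\tilde r^2=\alpha_\lambda\tilde G(0)-\int\tilde G\,\dd\tau$ and~\eqref{eq:mass}, we also get
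\begin{equation}\label{eq:G0}
\alpha_\lambda\big(G(0)-\lambda\big)=\alpha_\lambda\tilde G(0)=\tilde r^2+P+\tfrac12\dot M.
\end{equation}

\paragraph{Second step: convergence to the minimum.}
Assume that $\Delta_t\geq\Delta_\infty>0$ for all $t$. In this step, constants may depend on $\Delta_\infty$. We claim that at all times
\begin{equation}\label{eq:curv-decay}
\alpha_\lambda G''(0)\leq c_d\,\tilde r^2+C\sqrt D.
\end{equation}
Since $G''(0)$ is bounded, we may assume that $D$ is small. Then~\eqref{eq:G0} and~\eqref{eq:mass} give $\tilde G(0)\geq c$, so $G-\lambda\geq c$ on a fixed interval $[0,\delta]$. Hence $\bar\tau([0,\delta])\leq CD$, and splitting at $\delta$ gives $|\int\cL G\,\dd\tau|\leq C\sqrt D$. We distinguish two cases.

Suppose first that $G(\theta)=0$ for some $\theta$. We have $\E\Phi_\theta=\hs_0$, $\hs_0^2=\iint K\,\dd\gamma\,\dd\gamma\geq\frac1{2\pi d}$ and $K(\theta,\theta)\leq\frac1{4d}$, so $\Var\Phi_\theta\leq\hs_0^2$. From $0=\hs_0\,\E R+\operatorname{Cov}(R,\Phi_\theta)$ we deduce $(\E R)^2\leq\Var R$. As $c_d<1$, inequality~\eqref{eq:key} gives $\alpha G''(0)\leq\int\cL G\,\dd\tau\leq C\sqrt D$, which implies~\eqref{eq:curv-decay}.

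Otherwise $G>0$ on $I$, and then $\tau^-(I)\leq D/(2\lambda^2)$. By~\eqref{eq:chi},
\[
\int\cL\kappa\,\dd\tilde\eta=-\int\chi\,\dd\tau-\beta\,\frac{\tilde G(0)}{K(0,0)}\leq C\,\tau^-(I)\leq CD.
\]
Applying~\eqref{eq:key} to $\tilde\eta$, we obtain~\eqref{eq:curv-decay} again:
\[
\alpha_\lambda G''(0)=\int\cL\tilde G\,\dd\tilde\eta+\lambda\int\cL\kappa\,\dd\tilde\eta+\int\cL G\,\dd\tau\leq c_d\,\tilde r^2+C\sqrt D.
\]
We now insert~\eqref{eq:G0} and~\eqref{eq:curv-decay} into~\eqref{eq:escape}. Since $d_\perp c_d<1$ and $\int_0^\infty D<\infty$,
\[
2\int_0^T(\tilde r^2+P)-M_0\leq\int_0^T\tilde r^2+C\sqrt T+C\log T.
\]
This gives $2\Delta_\infty T\leq C\sqrt T$ for all $T\geq3$, a contradiction. Hence $\Delta_t\to0$.

\paragraph{Third step: exponential convergence.}
Let $Y=\int\theta^2\,\dd\tau^++\tau^-(I)$, which is comparable to $P$. Taking the mean of $\int\Phi_\theta\,\dd\tilde\eta$ shows that $\hs_0|\tilde\eta(I)|\leq\tilde r$. By the second step, $\tau_t^+\to\alpha_\lambda\delta_0$ and $\tau_t^-\to0$, and so $G_t\to\lambda\kappa$ in $C^2$. For some $\delta>0$ and all large $t$, we thus have $|G'(\theta)|\geq c\theta$ on $[0,\delta]$, $\lambda-G\geq c$ on $[\delta,\pi/2]$, and $G\geq0$ on $I$. By~\eqref{eq:diss}, this implies $Y\leq CD$.

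Both $G$ and $\tilde G$ differ from their values at $0$ by at most $C\theta^2$. Therefore
\[
\tilde G(0)^2\,\tau^+(I)\leq2\int(G-\lambda)^2\,\dd\tau^++CY\leq CD,\qquad\tilde r^2\leq|\tilde G(0)|\,|\tilde\eta(I)|+CY\leq C\sqrt D\,\tilde r+CD.
\]
We conclude that $\Delta\leq CD=-C\dot\Delta$ for large $t$, so $\Delta_t\leq Ce^{-ct}$. The theorem follows from $Y\leq C\Delta$ and $|\tau^+(I)-\alpha_\lambda|\leq C\tilde r+\tau^-(I)$.\qed

\subsection{Proof of Theorem~\ref{th:positive}}

Here $\tau=\tau^+$, and the weak convergence follows from Corollary~\ref{cor:moments}. With $Y=\int\theta^2\,\dd\tau>0$, that corollary also gives
\begin{equation}\label{eq:Y}
Y+|M-\alpha|\leq Cr,\qquad r_t\to0.
\end{equation}
Let $d_H\geq3$. It suffices to prove the bounds for large $t$.

\paragraph{Upper bounds.}
By~\eqref{eq:feature}, $|G'(\theta)|\leq Cr\theta$, and $\partial_\theta\Phi_\theta/\theta$ converges in $L^2(\rho)$ as $\theta\to0$ by dominated convergence. Hence, for each $\varepsilon>0$, there is a $\delta>0$ independent of $t$ such that
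\begin{equation}\label{eq:taylor}
\big|G(\theta)-G(0)-\tfrac12\theta\,G'(\theta)\big|\leq\varepsilon\,r\,\theta^2\qquad\text{on }[0,\delta].
\end{equation}
We also have
\begin{equation}\label{eq:split}
r^2=(\alpha-M)\,G(0)-\int\big(G-G(0)\big)\,\dd\tau,\qquad|G(0)|\leq C(\sqrt D+r^2),
\end{equation}
where the inequality comes from $M|G(0)|\leq\int|G|\,\dd\tau+CrY$ and~\eqref{eq:Y}. Using~\eqref{eq:taylor} on $[0,\delta]$, and $\tau((\delta,\pi/2])\leq Y/\delta^2$ on the complement, we get
\[
\int|G-G(0)|\,\dd\tau\leq\varepsilon\,rY+C_\delta\big(\sqrt{DY}+|G(0)|\,Y\big).
\]
By~\eqref{eq:Y}, we can fix $\varepsilon$ so that $\varepsilon Y\leq r/2$. Then~\eqref{eq:split} gives $r^2\leq C(\sqrt{Dr}+r^3)$, so $D\geq cr^3$ for large $t$. The time derivative of $1/r$ is $D/r^3\geq c$, and therefore $Y_t\leq Cr_t\leq C/t$.

\paragraph{Lower bounds.}
From~\eqref{eq:split} and $|G-G(0)|\leq Cr\theta^2$ we get $r^2\leq Cr(\sqrt D+r^2+Y)$, so $r\leq C(\sqrt D+Y)$ for large $t$. Since $\dot Y=\int(2\theta G'+2\theta^2G)\,\dd\tau\geq-CrY$, it follows that
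\[
\frac{\dd}{\dd t}\frac1Y\leq C+\frac{C\sqrt D}Y.
\]
The function $\sqrt D$ is integrable on $[0,\infty)$, because $\sqrt D\leq CD\,r^{-3/2}=-C\dot r/\sqrt r$ for large $t$. Gr\"onwall's lemma gives $1/Y_t\leq Ct$, and then $r_t\geq c/t$ by~\eqref{eq:Y}.\qed

\end{document}
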